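# Infinite-Horizon Linear-Quadratic-Gaussian Control with Costly Scalar Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-cost Linear-Quadratic-Gaussian control in continuous time when the controller pays for each scalar it measures, and chooses both when to measure and which linear functional of the state to measure. Suppose that noise of intensity $\sigma^2$ enters with the input. We prove that, for every stabilizable plant, the infimal control power needed for stabilization with $r$ exact measurements per unit time is $\sigma^2r(e^{2h/r}-1)$, where $h$ is the sum of the real parts of the unstable poles. This is the Shannon–Hartley formula, and nothing else about the plant enters it. We also give the exact formula for measurements with a bounded signal-to-noise ratio. For unstable plants without imaginary poles, it is optimal to measure the leading eigenvector of a normalized error covariance whenever its eigenvalue reaches a threshold. For these plants, the infimal $L^2$ gain from input disturbance to control under exact measurements is $e^{h/r}$. For arbitrary noise and weights, provided that the regulator Riccati equation has a stabilizing solution with gain $K$, the optimal cost with $r$ exact measurements per unit time is within the factor $e^{\operatorname{Tr}(BK)/r}$ of full state feedback. In that generality we also determine the leading term of the loss as $r\to\infty$.

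## I. Introduction

A controller that pays for its measurements must decide when to look at the plant and what to look at. Huang and Zhu [1] settled the first question for discounted Linear-Quadratic-Gaussian (LQG) control in discrete time, when one fee buys the whole state. They showed that it is optimal to measure periodically, and they proposed continuous time as a next step.

In sensing and communication services, the bill often grows with the number of quantities delivered. A full reading of an $n$-dimensional state then costs $n$ fees, and much of it may be of little use to the controller. The two questions become one: how many numbers per unit time does a feedback loop need, and which numbers should they be?

This problem is harder than the one in [1]. A scalar measurement does not reset the estimation error, so the dynamic program runs on the cone of covariance matrices, with a continuum of times and directions to choose from. We show that it nevertheless has a closed-form solution for a class of problems that includes minimum-power stabilization of plants of any order under input noise. The same method gives dimension-free guarantees for general LQG problems.

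### A. Related Works

The timing of measurements was studied by Kushner [2], and the joint choice of when and what to measure was posed by Meier, Peschon and Dressler [3]. For a finite horizon, the problem reduces to a deterministic one that is solved numerically [3], [4]. Analytical solutions are known for exact full-state measurements [1] and for noisy measurements of a scalar state [5]. Mirkin [6] showed that uniform sampling is optimal in $H_2$ and $H_\infty$ control when each sample may carry an entire state estimate. In [1], [5] and [6], there is no choice among directions in the state space.

A second group of works designs the sensor. It is selected from a finite list in [7], and optimized together with the hold for a fixed sampling period in [8]. The formulation closest to ours is that of Aspeel et al. [9], [10], who count the scalar messages sent from sensors to actuators. They reduce finite-horizon linear problems to rank minimization, which they treat by nuclear norm heuristics. We obtain exact infinite-horizon values, and our lower bounds cover adaptive and nonlinear controllers.

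A third group studies limits imposed by unstable poles. The data-rate theorem [11] and its counterparts for Gaussian channels [12], [13] and general sensors [14] show that stabilization needs information at rate $h$. The least directed information for a given LQG cost is the value of a semidefinite program [15]. These results constrain information or power, rather than the number of measurements. Braslavsky, Middleton and Freudenberg [12] found the minimum power $2h\sigma^2$, which is the limit $r\to\infty$ of our formula. Their discrete-time bound $\prod_{|\lambda_i|>1}|\lambda_i|^2-1$, and the $H_\infty$ value $\prod_{|\lambda_i|>1}|\lambda_i|$ in [16], have the same algebraic form as our results, but concern state feedback at every step of a fixed clock.

Two of our tools have precedents. Measuring a leading eigenvector is the usual greedy rule in Gaussian sensing [17]. Following a spectral potential through rank-one updates is in the spirit of the barrier method of Batson, Spielman and Srivastava [18].

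### B. Contributions

We construct a function of the eigenvalues of the error covariance that satisfies the dynamic programming inequalities. It compares a multivariable problem with a scalar one, from above or from below, and solves the problem when the two comparisons agree (Theorem 1). This has three consequences.

First, for input noise and no state penalty, we obtain the exact trade-off among control power, measurement rate and measurement accuracy for every stabilizable plant (Theorem 2).

Second, consider arbitrary noise and weights with a stabilizing Riccati solution. With exact measurements, the optimal cost is at most $e^{\operatorname{Tr}(BK)/r}$ times the full-information cost, and we find the exact high-rate loss. If the plant is unstable, has no imaginary poles, and has all unstable modes excited by the noise, then the formula of Theorem 2 holds at all rates up to plant-dependent constant factors (Theorem 3).

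Third, for unstable plants without imaginary poles, the same schedule of exact measurements is optimal against worst-case input disturbances (Theorem 4).

**Organization of the rest of the paper.** Section II formulates the problem. Section III states the results, whose proofs are in the Appendix. Section IV compares the optimal strategy with periodic full-state measurement, and Section V concludes.

### C. Notation

A prime denotes transposition, and symmetric matrices are ordered by positive semidefiniteness. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A scalar function acts on a symmetric matrix through its eigenvalues. Superscripts $-$ and $+$ mark values just before and just after a measurement. For a nonnegative process $g$, we write $\langle g\rangle=\limsup_{T\to\infty}T^{-1}\mathbb E\int_0^Tg_t\,dt$. We use $1/\infty=0$.

## II. Formulation

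The state $x_t\in\mathbb R^n$ obeys
$$dx_t=(Ax_t+Bu_t)\,dt+C\,dw_t,\qquad \Sigma=CC', \tag{1}$$
where $w$ is a standard Wiener process, $x_0$ is known and $(A,B)$ is stabilizable. The $k$th measurement is the scalar
$$y_k=c_k'x_{\tau_k}+\sqrt{\nu_k}\,\xi_k,$$
where the $\xi_k$ are standard normal and independent of each other and of $w$.

Let $\tau_0=0$. Let $\mathcal G_k$ be generated by $y_1,\dots,y_k$ and an independent random seed. A strategy $\pi$ uses $\mathcal G_k$ to choose the next time $\tau_{k+1}\in[\tau_k,\infty]$, the direction $c_{k+1}$, the variance $\nu_{k+1}\ge0$ and the control on $[\tau_k,\tau_{k+1})$. This is the controlled lookahead of [1]. Simultaneous measurements are allowed and are counted separately. Let $N_T$ be the number of measurements in $[0,T]$. We require that $\mathbb EN_T$ and $\mathbb E\int_0^T|u_t|^2dt$ be finite, and that the plant be stabilized in the sense that $\mathbb E|x_T|^2/T\to0$.

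Accuracy is limited by a signal-to-noise ratio $s\in(0,\infty]$:
$$\operatorname{Var}(c_k'x_{\tau_k}\mid\mathcal G_{k-1})\le s\,\nu_k .$$
For $s=\infty$ there is no constraint, and measurements may be exact.

Given $Q\ge0$ and $R>0$, the cost and the rate of $\pi$ are $J(\pi)=\langle x'Qx+u'Ru\rangle$ and $\rho(\pi)=\limsup_T\mathbb EN_T/T$. We seek
$$J(r,s)=\inf\{J(\pi):\rho(\pi)\le r\},\qquad r>0 .$$
As in [1], one may instead charge a fee $O$ per measurement and minimize
$$F(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\int_0^T(x_t'Qx_t+u_t'Ru_t)\,dt+ON_T\Big].$$

Several statements use the following standard assumption.

**(H)** Every imaginary eigenvalue of $A$ is observable through $Q$.

Under (H), the Riccati equation
$$A'X+XA+Q-XBR^{-1}B'X=0 \tag{2}$$
has a solution $X\ge0$ for which $A-BK$ is Hurwitz, where $K=R^{-1}B'X$ [19, Ch. 13]. We set
$$\varphi=K'RK,\qquad J_\infty=\operatorname{Tr}(X\Sigma),\qquad \omega=\operatorname{Tr}(BK),\qquad h=\sum_i\max\{\operatorname{Re}\lambda_i(A),0\}.$$
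Here $J_\infty$ is the cost of full state feedback. The number $\omega=\operatorname{Tr}A-\operatorname{Tr}(A-BK)$ is the total distance by which that feedback moves the poles to the left.

## III. Theoretical Analysis

We first reduce the problem to the control of the error covariance. We then bound its cost from below and construct a strategy that meets the bound.

### A. An Equivalent Representation

The following separation property is classical [3]. We need it for adaptively chosen times and directions.

**Lemma 1.** *Under any strategy, $x_t$ is conditionally Gaussian given the controller's information. Let $\hat x_t$ and $P_t$ be its conditional mean and covariance. Then $P_0=0$, and*
$$\dot P=AP+PA'+\Sigma,\qquad P^+=P^--\frac{P^-c_kc_k'P^-}{c_k'P^-c_k+\nu_k} \tag{3}$$
*between measurements and at measurements, respectively, with $0/0=0$. For every symmetric solution $X$ of (2), with $K$ and $\varphi$ defined from it,*
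$$\mathbb E\int_0^T(x'Qx+u'Ru)\,dt=T\operatorname{Tr}(X\Sigma)+\mathbb E\int_0^T\big[\operatorname{Tr}(\varphi P)+|R^{1/2}(u+K\hat x)|^2\big]dt+o(T). \tag{4}$$
*If the schedule is deterministic, $\operatorname{Tr}(\varphi P_t)$ is bounded and $A-BK$ is Hurwitz, then $u=-K\hat x$ keeps $\mathbb E|x_t|^2$ bounded.*

*Proof.* See Appendix A.

It remains to minimize $\langle\operatorname{Tr}(\varphi P)\rangle$. We will use two features of the jump in (3): it has rank at most one, and $P^+\ge P^-/(1+s)$. The latter follows from $Pcc'P\le(c'Pc)P$.

### B. Dynamic Programming on the Spectrum

Our benchmark is a scalar variance that grows according to $\dot p=\ell(1+\kappa p)$, is measured every $1/r$ time units, and costs $\ell p$. Here $\ell>0$ and $\kappa\in\mathbb R$. Let $\eta=(e^{\kappa\ell/r}-1)/\kappa$, with $\eta=\ell/r$ if $\kappa=0$. When $\kappa\eta<s$, the variance cycles between
$$b=\frac{\eta}{s-\kappa\eta}\qquad\text{and}\qquad a=b+\frac{\eta}{1-\kappa\eta/s}.$$
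Thus $b=a/(1+s)$. Moreover $1+\kappa b>0$ and $1+\kappa a=(1+\kappa b)e^{\kappa\ell/r}$, so that
$$\int_b^a\frac{dp}{1+\kappa p}=\frac\ell r .$$
The average cost of the cycle is
$$D=r\int_b^a\frac{p\,dp}{1+\kappa p}=\begin{cases}\big(r(a-b)-\ell\big)/\kappa,&\kappa\ne0,\\[2pt] \big(\tfrac12+\tfrac1s\big)\ell^2/r,&\kappa=0.\end{cases} \tag{5}$$
We put $D=\infty$ when $\kappa\eta\ge s$. For fixed $\ell,\kappa,s$, we have $rD\to(\frac12+\frac1s)\ell^2$ as $r\to\infty$.

When $D<\infty$, let $\theta=a+b+\kappa ab$. Then $\theta\ge a$ and $1+\kappa\theta=(1+\kappa a)(1+\kappa b)>0$. Define
$$f(p)=\int_0^{\min\{p,\theta\}}\frac{\theta-q}{1+\kappa q}\,dq,\qquad O_r=f(a)-f(b).$$
The function $f$ is bounded, nondecreasing and $C^1$. The two integrals over $[b,a]$ above give
$$\theta\ell=D+rO_r. \tag{6}$$
The next lemma says that no measurement, in any direction, is worth more than $O_r$.

**Lemma 2.** *If $Y\ge0$ and $\tilde Y=Y-zz'\ge Y/(1+s)$ for a vector $z$, then $\operatorname{Tr}f(Y)-\operatorname{Tr}f(\tilde Y)\le O_r$.*

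*Proof.* See Appendix B.

A *frame* consists of matrices $L\in\mathbb R^{m\times n}$ and $A_L$ with $LA=A_LL$, a matrix $S\ge0$ with $\ell=\operatorname{Tr}S>0$, and a number $\kappa$. In a frame we write $Y_t=LP_tL'$. Between measurements, $\dot Y=A_LY+YA_L'+L\Sigma L'$.

**Lemma 3.** *Suppose that a frame satisfies $L\Sigma L'\ge S$ and $A_L+A_L'\ge\kappa S$. If $D<\infty$, then on every sample path of every strategy,*
$$\int_0^T\operatorname{Tr}(SY_t)\,dt+O_rN_T\ \ge\ \theta\ell T-mf(\theta). \tag{7}$$
*Whether or not $D$ is finite, $\rho(\pi)\le r$ implies $\langle\operatorname{Tr}(SY)\rangle\ge D$.*

*Proof.* See Appendix C.

### C. The Optimal Measurement and Control Strategies

Suppose now that $G=\kappa S-A_L-A_L'\ge0$ and $D<\infty$. Starting from $Z_0=0$, solve
$$\dot Z=A_LZ+ZA_L'+S+Z^{1/2}GZ^{1/2}. \tag{8}$$
Whenever the largest eigenvalue of $Z$ equals $a$, take a corresponding unit eigenvector $v$ and replace $Z$ by $Z-(a-b)vv'$. At that time, measure with $c=L'v$ and $\nu=a/s$. We call this the *threshold schedule*. Together with $u=-K\hat x$, it forms the *threshold strategy*. The schedule is deterministic and can be computed offline.

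**Lemma 4.** *The threshold schedule is well defined, with $0\le Z_t\le aI$ and $N_T\le rT$. Both $N_T-rT$ and $\int_0^T\operatorname{Tr}(SZ_t)\,dt-DT$ are bounded. If $L\Sigma L'\le S$, then $Y_t\le Z_t$ and the accuracy constraint is met. If $L\Sigma L'=S$ and $G=0$, then $Y_t=Z_t$.*

*Proof.* See Appendix D.

Call a frame *upper* if
$$L\Sigma L'\le S,\qquad A_L+A_L'\le\kappa S,\qquad \varphi\le L'SL .$$
Call it *lower* if all three inequalities are reversed, and *exact* if it is both.

**Theorem 1.** *Assume (H).*

1. *For a lower frame, $J(r,s)\ge J_\infty+D$.*
2. *For an upper frame with $D<\infty$, the threshold strategy has rate $r$ and cost at most $J_\infty+D$.*
3. *For an exact frame, $J(r,s)=J_\infty+D$. If $D<\infty$, the threshold strategy attains this value. It also minimizes $F$ for the fee $O=O_r$, with minimum $J_\infty+\theta\ell$.*

*Proof.* See Appendix E.

**Remark 1.** An exact frame puts no condition on the skew-symmetric part of $A_L$, which may couple all the modes. For example, let $A'=-A$ with $(A,B)$ controllable, and take $R=I$, $Q=q^2BB'$ and $\Sigma=\sigma^2BB'$ with $q,\sigma>0$. This describes an undamped structure with collocated noise and penalty. Then $X=qI$, and $L=\sqrt{q/\sigma}\,I$, $S=q\sigma BB'$, $\kappa=0$ give an exact frame. With exact measurements, $\min F=J_\infty+\sqrt{2O}\,q\sigma\operatorname{Tr}(BB')$, whatever the natural frequencies are.

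Two frames are available in general.

**Lemma 5.**

1. *Assume (H) and $\omega>0$. Write $X=L'L$ with $L$ of full row rank, and put $S=LBR^{-1}B'L'$. Then $LA=A_LL$ for some $A_L$. Moreover, $\varphi=L'SL$, $\operatorname{Tr}S=\omega$ and $A_L+A_L'\le S$, with equality if $Q=0$.*
2. *Let $h>0$ and let $(A,C)$ be stabilizable. There is $L$ of full row rank with $LA=A_LL$ such that the eigenvalues of $A_L$ are those of $A$ with positive real part, and $A_L+A_L'=S:=L\Sigma L'$. In particular, $\operatorname{Tr}S=2h$.*

*Proof.* See Appendix F.

Define $\Psi(0)=0$ and, for $\ell>0$,
$$\Psi(\ell)=r\Big(\frac1{e^{\ell/r}-1}-\frac1s\Big)^{-1}\ \text{ if } e^{\ell/r}<1+s,\qquad \Psi(\ell)=\infty\ \text{ otherwise}.$$
For $\kappa=1$, equation (5) reads $\ell+D=r(a-b)=\Psi(\ell)$. We can now state the main result.

**Theorem 2.** *Let $(A,B)$ be stabilizable, and let the noise enter with the input, so that $\Sigma=\sigma^2BR^{-1}B'$ with $\sigma>0$.*

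1. *If $Q=0$, then $J(r,s)=\sigma^2\Psi(2h)$. In particular,*
$$J(r,\infty)=\sigma^2r\,\big(e^{2h/r}-1\big). \tag{9}$$
*If also $0<\Psi(2h)<\infty$ and $A$ has no imaginary eigenvalue, the threshold strategy is optimal.*

2. *For every $Q\ge0$ satisfying (H), we have $J_\infty=\sigma^2\omega$ and*
$$\sigma^2\Psi(2h)\le J(r,s)\le\sigma^2\Psi(\omega).$$

*Proof.* See Appendix G.

**Remark 2.** For $Q=0$ and $0<J=J(r,s)<\infty$, the result can be rewritten as
$$h=\frac r2\ln\Big(1+\Big[\frac{\sigma^2r}{J}+\frac1s\Big]^{-1}\Big).$$
With $s=\infty$ and $r=2W$, this is $h=W\ln\big(1+J/(2\sigma^2W)\big)$, the capacity formula for a Gaussian channel of bandwidth $W$ [20]. The measurement rate thus acts as a bandwidth, although neither the noise nor the control is bandlimited. Letting $J\to\infty$ gives the data-rate threshold $\frac r2\ln(1+s)=h$. Letting $r\to\infty$ in (9) gives the power $2h\sigma^2$ of [12].

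**Remark 3.** The lower bound applies in particular to every schedule built from a given list of sensors. It also applies to sensors with stable finite-dimensional linear prefilters, since appending the filter states changes neither $h$ nor the form of $\Sigma$.

**Remark 4.** Let $Q=0$, $s=\infty$ and $h>0$, with no imaginary eigenvalue. By Theorem 1, the optimal rate for a fee $O>0$ is $r=2h/\ln U$, where $U>1$ solves $\sigma^2(U\ln U-U+1)=O$. The threshold depends only on $O/\sigma^2$, and the plant determines how often it is reached.

### D. General Noise and Weights

**Theorem 3.** *Assume (H), and let $\Sigma\ge0$ be arbitrary.*

1. *For every $r>0$,*
$$J(r,\infty)\le e^{\omega/r}J_\infty .$$
*For each $\epsilon>0$, a periodic schedule of rate at most $r$ that does not depend on $\Sigma$ achieves cost at most $(e^{\omega/r}+\epsilon)J_\infty$.*

2. *For every $s\in(0,\infty]$,*
$$\lim_{r\to\infty}r\big(J(r,s)-J_\infty\big)=\Big(\frac12+\frac1s\Big)\,\|R^{1/2}KC\|_*^2 .$$

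3. *Suppose that $h>0$, that $A$ has no imaginary eigenvalue, and that $(A,C)$ is stabilizable. There are constants $0<\Gamma_1\le\Gamma_2<\infty$, independent of $r$ and $s$, such that*
$$\Gamma_1\Psi(2h)\le J(r,s)\le\Gamma_2\Psi(2h).$$

*Proof.* See Appendix H.

**Remark 5.** By part 1, $\omega/\ln(1+\epsilon)$ exact scalars per unit time bring the optimal cost within the factor $1+\epsilon$ of full state feedback, in any dimension. By (9), the exponent $\omega/r$ cannot be reduced by any constant factor. Under input noise, $\|R^{1/2}KC\|_*=\sigma\omega$, so part 2 shows that the upper bound in Theorem 2 is exact to first order in $1/r$ for every $Q$ satisfying (H).

**Remark 6.** Measuring the whole state exactly every $n/r$ time units loses $n\|R^{1/2}KC\|_F^2/(2r)+o(1/r)$. For a single-input plant with $KC\neq0$, this is asymptotically $n$ times the optimal loss.

### E. Worst-Case Disturbances

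Consider $\dot x=Ax+B(u+d)$ with $x_0=0$, exact measurements and no random seed. A strategy has *gain* $\gamma$ and *rate* $r$ if, for every $d\in L^2[0,\infty)$, the state is bounded, $\|u\|_{L^2}\le\gamma\|d\|_{L^2}$ and $\limsup_TN_T/T\le r$.

**Theorem 4.** *Let $(A,B)$ be stabilizable, with $h>0$ and no imaginary eigenvalue. The infimal gain at rate $r$ is $e^{h/r}$. Every larger gain is achieved by a linear controller that uses the threshold schedule of Lemma 5(2), with $C=B$, $\kappa=1$ and $s=\infty$.*

*Proof.* See Appendix I.

## IV. Experiments

We evaluate the formulas on two plants; no simulation is involved. Both have $A=\operatorname{diag}(4,1)$, $Q=0$, $R=I$, $C=B$ and $s=\infty$. For **sys1**, $B=I$. For **sys2**, $B=[1\ \ 1]'$. In both cases $h=5$, so the optimal power is $r(e^{10/r}-1)$.

We compare this with a full-state measurement every $T=n/r$ time units, which is the strategy of [1] at the same number of scalars. In the frame of Lemma 5(2), $I+Y_t=e^{A_Lt}e^{A_L't}$ during a period, and $\frac{d}{dt}\operatorname{Tr}Y=2h+\operatorname{Tr}(SY)$. The power is therefore $(\|e^{A_LT}\|_F^2-n)/T$. By the inequality of arithmetic and geometric means, this equals the optimum only when all singular values of $e^{A_LT}$ coincide. Here $\|e^{A_LT}\|_F^2$ equals $e^{8T}+e^{2T}$ for sys1 and $\frac{25}9(e^{8T}+e^{2T})-\frac{32}9e^{5T}$ for sys2.

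| Rate $r$ | Optimal, both plants | Full state, sys1 | Full state, sys2 |
|---|---|---|---|
| $\infty$ | 10 | 10 | 10 |
| 10 | 17.2 | 22.2 | 31.2 |
| 5 | 31.9 | 61.9 | 115.1 |
| 2 | 294.8 | 2986.3 | 7771.3 |

For sys1, the threshold schedule measures the two modes separately, at rates $4r/5$ and $r/5$. For sys2, the shared input correlates the modes, and the schedule measures combinations of them. This coupling makes full-state measurement more expensive, but leaves the optimum unchanged.

## V. Conclusions

We determined when and what to measure for LQG problems that admit an exact frame. For minimum-power stabilization under input noise, the optimal trade-off follows the Shannon–Hartley formula and depends on the plant only through $h$. For general problems satisfying (H), we obtained a dimension-free performance guarantee and the exact high-rate loss.

Some questions remain. We have not determined the exact value at a finite rate for arbitrary $Q$ and $\Sigma$. Our proofs also use continuous time and average cost, so they do not cover the discounted discrete-time model of [1].

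## Appendix

### A. Proof of Lemma 1

Suppose that $x_{\tau_k}$ is Gaussian given $\mathcal G_k$. The time $\tau_k$ is a stopping time for the filtration generated by the seed, all the $\xi_j$, and the past of $w$. Hence the increments of $w$ after $\tau_k$ are independent of $\mathcal G_k$ and $x_{\tau_k}$.

The next time and the intervening controls are $\mathcal G_k$-measurable. So the state remains Gaussian given $\mathcal G_k$ up to $\tau_{k+1}$, and its covariance obeys the first equation in (3). The pair $(c_{k+1},\nu_{k+1})$ is also $\mathcal G_k$-measurable, and $\xi_{k+1}$ is independent of $\mathcal G_k$ and $x_{\tau_{k+1}}$. Gaussian conditioning gives the second equation and completes the induction.

Itô's formula for $x'Xx$, together with (2), shows that the left side of (4) equals
$$T\operatorname{Tr}(X\Sigma)+\mathbb E\int_0^T|R^{1/2}(u+Kx)|^2dt+x_0'Xx_0-\mathbb E\,x_T'Xx_T .$$
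The last two terms are $o(T)$. Conditioning the integrand on the controller's information gives (4).

Finally, under $u=-K\hat x$ we have $dx=(A-BK)x\,dt+BK(x-\hat x)\,dt+C\,dw$. This is a stable system driven by white noise and by a term with bounded second moment. ∎

### B. Proof of Lemma 2

Let $\mu_i$ and $\tilde\mu_i$ be the eigenvalues of $Y$ and $\tilde Y$ in decreasing order. A rank-one subtraction makes them interlace [21, Sec. 4.3]:
$$\mu_1\ge\tilde\mu_1\ge\mu_2\ge\dots\ge\mu_m\ge\tilde\mu_m\ge0 .$$
The intervals $(\tilde\mu_i,\mu_i)$ are therefore disjoint. With $E$ their union,
$$\operatorname{Tr}f(Y)-\operatorname{Tr}f(\tilde Y)=\int_Ef'(p)\,dp .$$
If $s=\infty$, then $b=0$ and $f'\ge0$ vanishes beyond $a$. So the integral is at most $f(a)=O_r$.

Let $s<\infty$. Then $Y$ and $\tilde Y$ have the same range. On it, $Y^{-1/2}\tilde YY^{-1/2}$ has at most one eigenvalue different from $1$, and that eigenvalue is at least $1/(1+s)$. Taking determinants on this range gives
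$$\int_E\frac{dp}p\le\ln(1+s)=\int_b^a\frac{dp}p .$$
For $0<p\le\theta$, direct calculation gives
$$f'(p)-\frac{ab}p=\frac{(a-p)(p-b)}{p(1+\kappa p)} .$$
Since $f'=0$ beyond $\theta$, the function $f'(p)-ab/p$ is nonnegative on $[b,a]$ and nonpositive elsewhere. Hence
$$\int_Ef'\le\int_b^a\Big(f'(p)-\frac{ab}p\Big)dp+ab\int_b^a\frac{dp}p=O_r .\qquad∎$$

### C. Proof of Lemma 3

Let $D<\infty$. The matrices $f'(Y)$ and $Yf'(Y)$ are symmetric and positive semidefinite. Between measurements,
$$\begin{aligned}\frac d{dt}\operatorname{Tr}f(Y)&=\operatorname{Tr}\big(Yf'(Y)(A_L+A_L')\big)+\operatorname{Tr}\big(f'(Y)L\Sigma L'\big)\\&\ge\operatorname{Tr}\big(f'(Y)(I+\kappa Y)S\big)\ \ge\ \theta\ell-\operatorname{Tr}(SY),\end{aligned}$$
because $f'(p)(1+\kappa p)=\max\{\theta-p,0\}$.

At a measurement, $Y$ inherits from $P$ a drop of rank at most one and the bound $Y^+\ge Y^-/(1+s)$. By Lemma 2, $\operatorname{Tr}f(Y)$ falls by at most $O_r$. Since $Y_0=0$ and $\operatorname{Tr}f(Y_T)\le mf(\theta)$, integration gives (7). Taking expectations and using (6) yields $\langle\operatorname{Tr}(SY)\rangle\ge\theta\ell-rO_r=D$.

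If $D=\infty$, then $s\le\kappa\eta$. The strategy also meets the accuracy constraint for every $\tilde s>\kappa\eta$. The corresponding value of $D$ tends to infinity as $\tilde s\downarrow\kappa\eta$. ∎

### D. Proof of Lemma 4

Interpret $Z^{1/2}$ as the square root of the positive part of $Z$. The right side of (8) is then continuous, so a solution exists by Peano's theorem, and we fix one. The forcing $S+Z^{1/2}GZ^{1/2}$ is positive semidefinite, so $Z\ge0$ by variation of constants. The resets preserve this and ensure $Z\le aI$.

For $g\in C^1[0,a]$, equation (8) and the definition of $G$ give
$$\frac d{dt}\operatorname{Tr}g(Z)=\operatorname{Tr}\big(g'(Z)(I+\kappa Z)S\big).$$
Each reset lowers $\operatorname{Tr}g(Z)$ by exactly $g(a)-g(b)$. Take $g_1(p)=\int_0^p(1+\kappa q)^{-1}dq$ and $g_2(p)=\int_0^pq(1+\kappa q)^{-1}dq$. Then
$$\operatorname{Tr}g_1(Z_T)=\ell T-\frac\ell rN_T,\qquad \operatorname{Tr}g_2(Z_T)=\int_0^T\operatorname{Tr}(SZ)\,dt-\frac DrN_T .$$
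Both left sides are nonnegative and bounded. In particular, the $k$th reset occurs no earlier than $k/r$, so resets do not accumulate. The claims on $N_T$ and the integral follow.

Now let $L\Sigma L'\le S$. Between measurements, $Z-Y$ solves a Lyapunov differential equation with positive semidefinite forcing. A measurement with $c=L'v$ maps $Y$ to $\mathcal U(Y)=Y-Yvv'Y/(v'Yv+\nu)$. For every vector $k$,
$$\mathcal U(Y)\le(I-kv')Y(I-kv')'+\nu kk', \tag{10}$$
with equality at the Kalman gain. Hence $\mathcal U$ is monotone. Since $Zv=av$ and $\nu=a/s$, the reset is exactly $Z\mapsto\mathcal U(Z)$. Thus $Y\le Z$ throughout, with equality when the forcing vanishes. For finite $s$, we get $v'Y^-v\le a=s\nu$, which is the accuracy constraint. ∎

### E. Proof of Theorem 1

In a lower frame, $\operatorname{Tr}(\varphi P)\ge\operatorname{Tr}(SY)$, so part 1 follows from (4) and Lemma 3. In an upper frame, Lemma 4 gives $\operatorname{Tr}(\varphi P)\le\operatorname{Tr}(SZ)\le a\ell$. By Lemma 1 the threshold strategy is stabilizing, and part 2 follows from (4) and Lemma 4.

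In an exact frame the two bounds agree. By (4) and (7), $F(\pi)\ge J_\infty+\theta\ell$ for every $\pi$ when $O=O_r$. By (6), the threshold strategy attains this value. ∎

### F. Proof of Lemma 5

1) If $Xx=0$, then (2) gives $x'Qx=0$, hence $Qx=0$, and then $XAx=0$. So $\ker L=\ker X$ is invariant under $A$, and $A_L$ exists. Equation (2) becomes $L'(A_L+A_L'-S)L=-Q$. As $L$ is onto, the inequality follows. The formulas for $\varphi$ and $\operatorname{Tr}S$ follow from $K=R^{-1}B'L'L$.

2) Let $L_1x$ be the coordinates of the spectral projection of $x$ onto the eigenvalues with positive real part, so that $L_1A=A_1L_1$. The pair $(A_1,L_1C)$ is controllable. Hence $A_1W+WA_1'=L_1\Sigma L_1'$ has a solution $W>0$. Take $L=W^{-1/2}L_1$ and $A_L=W^{-1/2}A_1W^{1/2}$. ∎

### G. Proof of Theorem 2

Dividing the state, control and measurements by $\sigma$, we may assume $\sigma=1$.

*Lower bound.* It suffices to treat $Q=0$ and $h>0$. Take the frame of Lemma 5(2) with $\kappa=1$. Here $S=LBR^{-1}B'L'=A_L+A_L'$, so $X_0=L'L$ solves (2) with $Q=0$. Its weight is $\varphi_0=L'SL$, and $\operatorname{Tr}(X_0\Sigma)=2h$. Applying (4) with $X_0$, and then Lemma 3, gives $J(\pi)\ge2h+D=\Psi(2h)$ whenever $\rho(\pi)\le r$.

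*Upper bound under (H).* We have $J_\infty=\operatorname{Tr}(XBR^{-1}B')=\omega$. If $\omega=0$, then $K=0$ and no measurement is needed. Otherwise, Lemma 5(1) with $\kappa=1$ gives an upper frame, because $L\Sigma L'=S$. Theorem 1 yields $J(r,s)\le\omega+D=\Psi(\omega)$. This proves part 2.

*The case $Q=0$.* The eigenvalues of $A-BK$ are the stable eigenvalues of the Hamiltonian matrix of (2). For $Q=0$, the spectrum of that matrix consists of the eigenvalues of $A$ and $-A$.

If $A$ has no imaginary eigenvalue, it follows that $\omega=\operatorname{Tr}A+\sum_i|\operatorname{Re}\lambda_i(A)|=2h$. The frame is then exact, and the threshold strategy is optimal.

In general, use the weight $Q=\epsilon I$, which satisfies (H) and can only increase the cost. By continuity of the Hamiltonian spectrum, the corresponding $\omega_\epsilon$ tends to $2h$. Hence $J(r,s)\le\lim_{\epsilon\to0}\Psi(\omega_\epsilon)=\Psi(2h)$ whenever the last quantity is finite. ∎

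### H. Proof of Theorem 3

**Part 1.** The case $\omega=0$ is trivial. Otherwise, take $L,A_L,S$ from Lemma 5(1) and fix $r_1<r$. The construction (8) uses only the inequality $A_L+A_L'\le\kappa S$. We may therefore run it with $A_L'$ in place of $A_L$, with $\kappa=1$, $s=\infty$ and rate $r_1$. Then $a=e^{\omega/r_1}-1$ and $b=0$.

Choose $T$ that is not a reset time, and reverse time by setting $M_t=Z_{T-t}$. Then $0\le M\le aI$, and between jumps
$$\dot M\le-(A_L'M+MA_L+S).$$
At a jump with eigenvector $v$, we have $M^-=(I-vv')M^+(I-vv')$. At that time, measure $v'Lx$ exactly, treating simultaneous resets in reverse order. By (10) with $k=v$, we have $Y^+\le(I-vv')Y^-(I-vv')$. Hence $\operatorname{Tr}(MY)$ does not increase at a jump. Between jumps,
$$\frac d{dt}\operatorname{Tr}(MY)\le-\operatorname{Tr}(SY)+\operatorname{Tr}(ML\Sigma L')\le-\operatorname{Tr}(\varphi P)+aJ_\infty .$$
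Since $Y_0=0$, we obtain $\int_0^T\operatorname{Tr}(\varphi P)\,dt\le aJ_\infty T$.

At time $T$, measure all $m$ coordinates of $Lx$, which restores $Y=0$, and repeat. This schedule is periodic and does not depend on $\Sigma$. Its rate is at most $r_1+m/T$, which is at most $r$ for large $T$. By Lemma 1, its cost is at most $(1+a)J_\infty=e^{\omega/r_1}J_\infty$. Let $r_1\uparrow r$.

**An auxiliary bound.** Let $H>0$ solve $(A-BK)'H+H(A-BK)=-2I$. From $2x'HBKx\le|x|^2+|HBKx|^2$, we get $A'H+HA\le-I+\|HBR^{-1/2}\|^2\varphi$. Measurements can only lower $\operatorname{Tr}(HP)$, which is nonnegative. Integrating its derivative shows that, for every strategy,
$$\langle\operatorname{Tr}P\rangle\le\beta_0\big(1+\langle\operatorname{Tr}(\varphi P)\rangle\big). \tag{11}$$
Here and below, the constants $\beta_i$ depend only on $A,B,C,Q,R$.

**Part 2.** Put $\ell_*=\|R^{1/2}KC\|_*=\operatorname{Tr}(\Sigma^{1/2}\varphi\Sigma^{1/2})^{1/2}$.

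For the upper bound, let $\Sigma_\epsilon=\Sigma+\epsilon I$ and $\varphi_\epsilon=\varphi+\epsilon I$. The positive definite matrix
$$H_\epsilon=\Sigma_\epsilon^{-1/2}\big(\Sigma_\epsilon^{1/2}\varphi_\epsilon\Sigma_\epsilon^{1/2}\big)^{1/2}\Sigma_\epsilon^{-1/2}$$
satisfies $H_\epsilon\Sigma_\epsilon H_\epsilon=\varphi_\epsilon$. Take $L=H_\epsilon^{1/2}$, $A_L=LAL^{-1}$ and $S=L\Sigma_\epsilon L>0$. For large $\kappa$, this is an upper frame. By Theorem 1 and the limit stated after (5),
$$\limsup_{r\to\infty}r\big(J(r,s)-J_\infty\big)\le\big(\tfrac12+\tfrac1s\big)(\operatorname{Tr}S)^2 .$$
As $\epsilon\to0$, $\operatorname{Tr}S\to\ell_*$.

For the lower bound, assume $\ell_*>0$. Let $R^{1/2}KC=U\Lambda V'$ be a singular value decomposition with $\Lambda>0$, and put $L=\Lambda^{-1/2}U'R^{1/2}K$. Then $L\Sigma L'=\Lambda$ and $L'\Lambda L\le\varphi$. This $L$ need not define a frame, but Lemma 2 still applies to the jumps of $Y=LPL'$.

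Use $f$ with $\kappa=0$ and $\ell=\ell_*$, so that $0\le f'\le\theta=(1+2/s)\ell_*/r$. Between measurements,
$$\begin{aligned}\frac d{dt}\operatorname{Tr}f(Y)&=\operatorname{Tr}\big(f'(Y)\Lambda\big)+2\operatorname{Tr}\big(f'(Y)LAPL'\big)\\&\ge\theta\ell_*-\operatorname{Tr}(\varphi P)-2\theta\,\|LAP^{1/2}\|_F\,\|LP^{1/2}\|_F\\&\ge\theta\ell_*-\operatorname{Tr}(\varphi P)-\beta_1\theta\sqrt{\operatorname{Tr}P\cdot\operatorname{Tr}(\varphi P)} .\end{aligned}$$
Let $\rho(\pi)\le r$ and $\delta=\langle\operatorname{Tr}(\varphi P)\rangle$. Integrate as in Appendix C, and use the Cauchy–Schwarz inequality and (11). This gives
$$\delta+\beta_2\theta\sqrt{\delta(1+\delta)}\ \ge\ \big(\tfrac12+\tfrac1s\big)\ell_*^2/r .$$
By (4), $\delta\le J(\pi)-J_\infty$. For strategies within $r^{-2}$ of the infimum, the upper bound shows that $r\delta$ stays bounded. The second term is then at most of order $r^{-3/2}$, and the limit follows.

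**Part 3.** Use the frame of Lemma 5(2) with $\kappa=1$, and write $\Psi=\Psi(2h)$. If $\rho(\pi)\le r$, then Lemma 3, (11) and (4) give
$$\Psi\le2h+\langle\operatorname{Tr}(SY)\rangle\le\beta_3\big(1+J(\pi)\big).$$
We claim that $J_\infty>0$. Otherwise the range of $C$ lies in $\ker X$. This subspace is invariant under $A$, and $A$ agrees on it with the Hurwitz matrix $A-BK$. That contradicts $h>0$ and the stabilizability of $(A,C)$. Since $J(\pi)\ge J_\infty$, the lower bound follows.

For the upper bound, let $\Psi<\infty$ and use the threshold schedule, for which $Y=Z$. Let $H_1>0$ solve $A_L'H_1+H_1A_L=I$. Then $\operatorname{Tr}(H_1Z)$ is bounded, grows at rate at least $\operatorname{Tr}Z$, and falls by at most $\|H_1\|(a-b)$ at each reset. Hence $\langle\operatorname{Tr}Y\rangle\le\|H_1\|\Psi$.

The remaining spectral coordinates of $x$ are stable. Their error covariance is at most its value without measurements, which is bounded. Thus $\operatorname{Tr}(\varphi P)\le\beta_4(1+\operatorname{Tr}Y)$, and Lemma 1 gives $J(r,s)\le\beta_5(1+\Psi)$. Since $\Psi\ge2h$, the upper bound follows. ∎

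### I. Proof of Theorem 4

Use the frame of Lemma 5(2) with $C=B$. Put $z=Lx$ and $B_L=LB$, so that $A_L+A_L'=S=B_LB_L'$.

*Lower bound.* Take a strategy with gain $\gamma$ and rate $r$. For $d=0$, it applies $u=0$, observes only zeros, and follows a particular schedule. Let $Y_t$ be the covariance that (3) assigns to this schedule, and fix a time $T$ at which no measurement occurs.

Let $\Phi$ map $d\in L^2[0,T]$ to $z_T$ under $u=0$. Let $\Pi$ be the orthogonal projection onto the disturbances that make all measurements up to $T$ vanish. Gaussian conditioning is orthogonal projection, so $Y_T=\Phi\Pi\Phi^*$.

Suppose that $Y_Tv=\lambda v$ with $|v|=1$ and $\lambda>0$. On $[0,T]$, apply $d=\Pi\Phi^*v/\sqrt\lambda$, which has unit norm. By induction on the measurements, the controller sees only zeros and applies $u=0$. Thus $z_T=\sqrt\lambda\,v$.

Afterwards, apply $d_{T+t}=\psi_t/\sqrt\lambda$, where $\psi_t=B_L'e^{-A_L't}v$. The identity $A_L+A_L'=B_LB_L'$ gives $\|\psi\|_{L^2}=1$. Since $z$ is bounded, $e^{-A_Lt}z_{T+t}\to0$, which implies
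$$\sqrt\lambda+\frac1{\sqrt\lambda}+\int_0^\infty\psi_t'u_{T+t}\,dt=0 .$$
Hence $\|u\|_{L^2}^2\ge(1+\lambda)^2/\lambda$, whereas $\|d\|_{L^2}^2=(1+\lambda)/\lambda$. Therefore $1+\lambda\le\gamma^2$.

Since $Y_T\ne0$ for such $T>0$, we get $\gamma>1$. By taking left limits, $I\le I+Y\le\gamma^2I$ at all times. Between measurements, $\ln\det(I+Y)$ grows at rate $2\operatorname{Tr}A_L=2h$. By interlacing, it falls by at most $2\ln\gamma$ at each measurement. Thus $hT\le(N_T+m)\ln\gamma$, and $\gamma\ge e^{h/r}$.

*Upper bound.* Use the threshold schedule, with $a=e^{2h/r}-1$, and fix $\gamma$ with $g:=\gamma^2-1>a$. Let $\hat z_0=0$ and $\dot{\hat z}=A_L\hat z+B_Lu$. At the $k$th measurement, add $\varepsilon_kv_k$ to $\hat z$, where $\varepsilon_k=v_k'(z-\hat z^-)$. This is the Kalman filter.

Under white noise, the innovations $\varepsilon_k$ are uncorrelated and have variance $a$. So for deterministic $d$, the numbers $\varepsilon_k/\sqrt a$ are coefficients of $d$ in an orthonormal family. Bessel's inequality gives $\sum_k\varepsilon_k^2\le a\|d\|_{L^2}^2$. Similarly, $Y\le aI$ gives $|z_t-\hat z_t|^2\le a\|d\|_{L^2}^2$.

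Set $M=\gamma^2(gI-Y)^{-1}$ and $u=-B_L'M\hat z$. Between measurements, $\dot M=-A_L'M-MA_L+MSM$, and hence
$$\frac d{dt}\hat z'M\hat z=-|u|^2 .$$
At a measurement, only the component along $v_k$ changes. With $\alpha=v_k'\hat z^-$, the Cauchy–Schwarz inequality bounds the jump of $\hat z'M\hat z$ by
$$\gamma^2\Big[\frac{(\alpha+\varepsilon_k)^2}{g}-\frac{\alpha^2}{g-a}\Big]\le\frac{\gamma^2\varepsilon_k^2}{a}.$$
Summing gives $\hat z_T'M_T\hat z_T+\int_0^T|u|^2dt\le\gamma^2\|d\|_{L^2}^2$ for every $T$. As $M\ge I$, both $\hat z$ and $z$ are bounded. The stable coordinates are bounded because $u+d\in L^2$. ∎
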